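# On the Number of Minimal Perfect Critical Vertex Sets of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Yu and Xie reduced leader location in an undirected network to finding all minimal perfect critical vertex sets, which are the inclusion-minimal supports of Laplacian eigenvectors. They did this for the path, which has at most $\log_2 n$ such sets. We determine how long the list can become for unweighted trees. Its maximum length over trees with $n$ vertices is
$$\Theta\!\left(\frac{4^{n/5}}{(\log n)^{2/5}}\right).$$
The logarithmic factor comes from a Diophantine problem related to Egyptian fractions. The maximum is $\Theta(n^2)$ for caterpillars and $\Theta(4^{2n/11})$ for lobsters. Trees lying within distance three of a path already have the full exponential growth rate $4^{1/5}$.

**Keywords:** controllability, leader location, Laplacian eigenvector, tree, lobster

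## 1 Introduction

A multi-agent system with nearest-neighbor interactions is controllable exactly when its leaders meet the support of every Laplacian eigenvector. Only the inclusion-minimal supports matter. Dai, Yu and Xie [1] named them *minimal perfect critical vertex sets* (MPCVSs) and proposed locating leaders by listing them all. The reach of this method depends on the length of the list. This paper determines the worst case for unweighted trees, up to a constant factor.

### 1.1 Literature Review

The leader-follower model is due to Tanner [2]. Paths and cycles were treated in [3], and trees were studied through downer branches in [4]. By [1], the path $P_n$ has one MPCVS for each odd prime divisor of $n$, and a single MPCVS when $n$ is a power of two. Dai [5] later described four types of MPCVSs in lobsters and observed experimentally that many others remain. We know of no earlier determination of even the exponential growth rate for lobsters or for trees.

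The closest counting results concern *forts*, the nonempty sets $S$ such that no vertex outside $S$ has exactly one neighbor in $S$. Becker et al. [6] counted the minimal forts of paths and spiders, and Cameron and Li [7] characterized those of trees. Pendant stars, which we also use, appear in the extremal trees computed by Cameron and Pulaj [8]. Every MPCVS is a fort, but neither notion of minimality implies the other. The path has about $1.3247^n$ minimal forts [6], while $V(P_4)$ is an MPCVS and is not a minimal fort.

Our problem leads to singular integer matrices whose graph is a tree. When the null vector is positive, these are the arithmetical structures of Lorenzini [9]. On stars they correspond to Egyptian fractions, whose largest denominators are governed by Sylvester's sequence [10]. For simple graphs on $s$ vertices, Keyes and Reiter [11] bounded the entries of the primitive null vector by $2^{O(2^s\log s)}$. For the matrices arising here, we allow null vectors of mixed sign and obtain a bound $2^{O(2^s)}$ on the diagonal entries. A matching construction then gives the exponent $2/5$.

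### 1.2 Notations and Preliminary Results

Graphs are finite and simple, with unweighted edges. We write $A(G)$ for the adjacency matrix, $L$ for the Laplacian, $d_G(v)$ for the degree of $v$, and $|G|$ for the number of vertices. The *support* of a vector is the set of positions of its nonzero entries. Logarithms have base 2, and all implied constants are absolute. Throughout, $T$ is a tree with $n\ge3$ vertices.

**Proposition 1** (see [1, Proposition 2]). *A connected graph is controllable under a leader set if and only if no eigenvector of $L$ vanishes on that set.*

We use the constants
$$w=4^{1/5}=1.3195\ldots,\qquad \gamma=4^{2/11}=1.2866\ldots.$$
For $5/4\le x\le4/3$, the maximum of $\ell x^{-\ell}$ over integers $\ell\ge0$ is attained at $\ell=4$. Hence
$$\ell\le w^{\ell+1}\quad\text{and}\quad \ell\le\gamma^{\ell+3/2}\qquad(\ell=0,1,2,\dots).\tag{1}$$

Section 2 describes the MPCVSs of a tree and shows how to produce many of them. Section 3 proves the main theorem. Section 4 treats trees that lie close to a path, and Section 5 concludes.

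## 2 Minimal Perfect Critical Vertex Sets of Trees

### 2.1 Three Definitions

**Definition 1** (MPCVS and circuit). An *MPCVS* of $G$ is an inclusion-minimal set among the supports of all eigenvectors of $L$ [1]. Their number is $m(G)$. A *$\lambda$-circuit* is an inclusion-minimal set among the supports of the eigenvectors with eigenvalue $\lambda$.

Every MPCVS is a $\lambda$-circuit for some $\lambda$.

**Remark 1.** By Proposition 1, the MPCVSs are the complements of the maximal leader sets that fail to control $G$. So $m(G)$ also counts those leader sets.

**Definition 2** (core and link). For an eigenvalue $\lambda$ of $T$, let $U$ be the union of the supports of its eigenvectors. A *core* is a component of $T[U]$. A *link* is a vertex outside $U$ with a neighbor in $U$. The bipartite graph $\Phi_\lambda$ joins each link to the cores adjacent to it.

Since $T$ is a tree, $\Phi_\lambda$ is a forest, and a link has at most one neighbor in each core.

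**Definition 3** (perfect and admissible). Let $K$ be a tree with integer weights $a_v$ on its vertices, and put $M(K)=\operatorname{diag}(a)-A(K)$. We call $K$ *perfect* if $M(K)$ has a null vector with no zero entry. We call $K$ *admissible* if $|K|\ge2$ and
$$a_v\ge\max\{1,\ d_K(v)-1\}\quad\text{for all }v.$$
We also put $W(K)=\sum_v a_v$ and
$$b(K)=\sum_v\bigl(a_v+1-d_K(v)\bigr)=W(K)-|K|+2.\tag{2}$$

The vertex weights are auxiliary. They will record degrees in the unweighted tree $T$.

### 2.2 Necessary Conditions

The first two lemmas are forms of the known structure of null spaces of trees [12, 13]. We include their short proofs.

**Lemma 1.** *Let $K$ be a tree and $M=\operatorname{diag}(a)-A(K)$, with $a$ real.*

*(i) If $M$ has a null vector $y$ with no zero entry, then $y$ spans $\ker M$.*

*(ii) If $|K|\ge2$, $Mz=0$ and $z$ vanishes at every leaf of $K$, then $z=0$.*

**Proof.** (i) Let $Mz=0$ and let $uv$ be an edge. Sum $z_x(My)_x-y_x(Mz)_x=0$ over the component of $K-uv$ containing $u$. All terms cancel except $y_uz_v-z_uy_v$. So $z_x/y_x$ is constant on $K$.

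(ii) Suppose $z\ne0$. Root $K$ at a vertex of the support, and let $v$ be a deepest vertex of the support. It is not a leaf, so it has a child. The equation at that child gives $z_v=0$, a contradiction. ∎

**Lemma 2.** *Every $\lambda$-circuit $S$ of $T$ is a union of cores. Each link is adjacent to none or exactly two of these cores. These cores and their adjacent links form a connected subgraph of $\Phi_\lambda$.*

**Proof.** A generic vector of the eigenspace has support $U$. Let $y^K$ be its restriction to the core $K$, extended by zero. By Lemma 1(i), every $\lambda$-eigenvector has the form $\sum_K t_Ky^K$. Conversely, such a sum satisfies $Ly=\lambda y$ exactly when its entries at the neighbors of each link add up to zero. Thus $S$ is a union of cores, and no link is adjacent to exactly one of them.

Choose a core $K_0\subseteq S$, root its component of $\Phi_\lambda$ at $K_0$, and put $t_{K_0}=1$. For each child link $p$ of a chosen core, choose one child core $K\subseteq S$ of $p$. Take $t_K\ne0$ so that the equation at $p$ holds. Continue downwards, and give all other cores coefficient zero.

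The result is a $\lambda$-eigenvector whose support lies in $S$ and has the stated form. By minimality, this support is $S$. ∎

**Lemma 3.** *The total number of $\lambda$-circuits of $T$ with $\lambda\ne1$ is at most $n^2(6/5)^n$.*

**Proof.** Fix $\lambda\ne1$. We first show, by an argument from [14], that every core has at least two vertices. If there is no link, the only core is $T$. If $p$ is a link, then $\lambda$ is an eigenvalue of $L$ with row and column $p$ deleted. This integer matrix has determinant 1 by the matrix-tree theorem. An integer eigenvalue would divide 1, and $\lambda\ge0$, so $\lambda$ is not an integer. But a core $\{v\}$ would force $\lambda=d_T(v)$.

Root a component of $\Phi_\lambda$ at a core $K_0$. For cores $K$ and links $p$ define
$$g(K)=\prod_{p\text{ child of }K}g(p),\qquad g(p)=\sum_{K\text{ child of }p}g(K).$$
By Lemma 2, at most $g(K_0)$ circuits contain $K_0$.

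Let $n(x)$ count the vertices of $T$ in the node $x$ and its descendants, and put $\beta=6/5$. We show by induction that
$$g(K)\le\beta^{n(K)-2},\qquad g(p)\le\beta^{n(p)}.$$
For a core this follows from $|K|\ge2$. If a link $p$ has $k$ children, each child $K$ satisfies $n(K)\le n(p)-1-2(k-1)$. Hence $g(p)\le k\beta^{n(p)-2k-1}$. Finally, $k\le\beta^{2k+1}$ holds for $k\le3$, and it persists because $\beta^2>4/3$.

There are at most $n$ choices for each of $\lambda$ and $K_0$, which proves the lemma. ∎

Now take $\lambda=1$. A core with one vertex is a leaf of $T$. Call the other cores *large*. The equation at a leaf forces every 1-eigenvector to vanish at its neighbor. So a large core contains neither a leaf of $T$ nor a neighbor of one.

Give a large core $K$ the weights $a_v=d_T(v)-1$. Then $M(K)$ is the principal submatrix of $L-I$ on $K$. Thus $K$ is perfect and admissible, and it is adjacent to exactly $b(K)$ links. Each leaf of $K$ has a link, so $b(K)\ge2$.

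Let $\ell_p$ be the number of one-vertex cores adjacent to the link $p$. For a family $\mathcal K$ of large cores, let $\partial\mathcal K$ be the set of links adjacent to exactly one member of $\mathcal K$.

**Lemma 4.** *Suppose that $T$ has $q$ large cores, with $s$ vertices in total. At most $n^2$ of its 1-circuits contain no large core. If $\mathcal K\ne\emptyset$ is the family of large cores of some 1-circuit, then at most $\prod_{p\in\partial\mathcal K}\ell_p$ of the 1-circuits have this family, and*
$$\sum_{p\in\partial\mathcal K}(\ell_p+1)\le n-s-(q-1).\tag{3}$$

**Proof.** By Lemma 2, a circuit without a large core is a pair of leaves. A circuit with family $\mathcal K$ consists of the members of $\mathcal K$ and one leaf at each link of $\partial\mathcal K$. This gives both counts.

For (3) it suffices to find $q-1$ links outside $\partial\mathcal K$. Root the component of $\Phi_1$ containing the circuit at some $K_0\in\mathcal K$, and root the other components at arbitrary cores.

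To each $K\in\mathcal K\setminus\{K_0\}$, assign its parent link. By connectedness, the parent core of this link lies in the circuit. That core is large, because it is $K_0$ or has two links. So the assigned link is adjacent to two members of $\mathcal K$. These links are distinct, since no link is adjacent to three members.

To each large core $K\notin\mathcal K$, assign one of its child links, which exists because $b(K)\ge2$. These links are distinct, and by connectedness they are adjacent to no member of $\mathcal K$. ∎

### 2.3 A Sufficient Condition

**Proposition 2.** *Let $K$ be perfect and admissible, and let $n\ge|K|+5b(K)$. There is a tree $T\supseteq K$ on $n$ vertices, all within distance two of $K$, with $m(T)\ge4^{b(K)}$.*

**Proof.** Give each $v\in K$ exactly $a_v+1-d_K(v)$ new neighbors. Attach at least four leaves to each of these $b(K)$ new vertices $p$, so that the total number of vertices is $n$.

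Choose one leaf at each $p$, and let $S$ consist of $K$ and the chosen leaves. There are at least $4^{b(K)}$ such sets. We show that each is an MPCVS.

Let $y$ be a null vector of $M(K)$ with no zero entry. If $p$ is attached to $v$, give its chosen leaf the entry $-y_v$. Give all remaining vertices the entry 0. Then $Ly=y$, and the support of $y$ is $S$.

Now let $Lz=\lambda z$, with $z$ vanishing outside $S$. If $p$ is attached to $v$ and has chosen leaf $x$, the equations at $p$ and $x$ are
$$z_x=-z_v,\qquad(1-\lambda)z_x=0.$$
Also, $z$ restricted to $K$ is annihilated by $M(K)+(1-\lambda)I$.

If $\lambda=1$, Lemma 1(i) shows that $z$ is a multiple of $y$. If $\lambda\ne1$, then $z$ vanishes at all chosen leaves and at every vertex of $K$ that received a new neighbor. By admissibility this includes every leaf of $K$, so $z=0$ by Lemma 1(ii). ∎

To *add a tail of length $d\ge1$* at a vertex $v$ means to attach a path $v\,x_1\cdots x_d$, give $x_1,\dots,x_d$ the weights $1,2,\dots,2$, and increase $a_v$ by $d$.

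**Lemma 5.** *Adding a tail of length $d$ to a perfect tree gives a perfect tree and increases $W$ by $3d-1$. The new vertices satisfy the inequality of Definition 3.*

**Proof.** Extend the null vector by $y_{x_i}=(d+1-i)y_v$. The equations at $v,x_1,\dots,x_d$ hold by substitution. The other assertions are immediate. ∎

For example, a single vertex of weight 0 is perfect. Adding a tail of length 2 gives the path with weights $(2,1,2)$, null vector $(1,2,1)$ and $b=4$. Proposition 2 turns it into a tree on 23 vertices with 256 MPCVSs of size seven.

## 3 The Maximum Number of MPCVSs of a Tree

When $n=|K|+5b(K)$, Proposition 2 gives $w^{n-|K|}$ sets. Each vertex of $K$ therefore costs a factor $w=2^{2/5}$. We will show that $\log\log n+O(1)$ vertices are both necessary and sufficient.

### 3.1 Spectral Properties

**Proposition 3.** *There is an absolute constant $C$ such that every perfect admissible tree $K$ on $s$ vertices satisfies $b(K)\le2^{C2^s}$.*

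**Proof.** Order the vertices so that $a_1\le\dots\le a_s$. Put $P_j=a_1\cdots a_j$, with $P_0=1$, and $\kappa_j=16(j+1)^{j+1}$. We first prove
$$\sum_{i>j}\frac1{a_i}\ge\frac1{\kappa_jP_j}\qquad(0\le j<s).\tag{4}$$

This is clear if $a_{j+1}\le16$, so assume $a_{j+1}\ge17$. Split the matrix and its nowhere-zero null vector after position $j$:
$$M(K)=\begin{bmatrix}M_1&-B\\-B^T&M_2\end{bmatrix},\qquad y=\begin{bmatrix}y_1\\y_2\end{bmatrix}.$$
Put $D=\operatorname{diag}(a_{j+1},\dots,a_s)$.

Root each component of the forest on the last $s-j$ vertices. For each child $u$ of $v$, use $2x_ux_v\le4x_u^2+x_v^2/4$. Since $d_K(v)\le a_v+1$ and $a_v\ge17$,
$$x^T(D-M_2)x\le\sum_v\Bigl(4+\frac{a_v+1}4\Bigr)x_v^2\le\frac12x^TDx.$$
So $M_2\succeq D/2$ is positive definite. As $M(K)$ is singular, this forces $j\ge1$.

The matrix $E=BM_2^{-1}B^T$ is positive semidefinite. From $M(K)y=0$ we get
$$M_1y_1=Ey_1,\qquad e:=y_1^TM_1y_1=y_1^TEy_1=y_2^TM_2y_2>0.$$
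Let $\delta$ be the least absolute value of a nonzero eigenvalue of $M_1$. Every eigenvalue $\theta$ of $M_1$ satisfies $\delta\theta\le\theta^2$. Hence
$$\delta e\le\|M_1y_1\|^2=\|Ey_1\|^2\le\|E\|\,e,$$
and so
$$\delta\le\|E\|\le2\operatorname{tr}(BD^{-1}B^T)\le2j\sum_{i>j}\frac1{a_i}.\tag{5}$$

The off-diagonal part of $M_1$ has norm at most $j-1$. By Weyl's inequality, the ordered eigenvalues of $M_1$ satisfy $|\theta_i|\le a_i+j-1\le ja_i$. The product of the nonzero eigenvalues is a nonzero integer, being up to sign a coefficient of the characteristic polynomial. Therefore $\delta\ge1/(j^jP_j)$. Together with (5), this proves (4).

Since $\sum_{t\ge1}2^{-t}=1$, inequality (4) gives some $t\ge1$ with $k:=j+t\le s$ and $a_k\le2^t\kappa_jP_j$. The weights are ordered, so $P_k\le P_j(2^t\kappa_jP_j)^t$. Using $t+1\le2^t$, we obtain
$$\frac{\log P_k}{2^k}\le\frac{\log P_j}{2^j}+\frac{k^2+k\log\kappa_k}{2^k}.$$
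Start from $j=0$ and repeat this step until $k=s$. The indices $k$ are distinct, so
$$\frac{\log P_s}{2^s}\le\sum_{k\ge1}\frac{k^2+k\log\kappa_k}{2^k}<\infty.$$
Finally, $b(K)=2+\sum_v(a_v-1)\le P_s+1$. ∎

Sylvester's sequence gives this rate of growth on a star whose center has weight 1. Such a star is far from admissible, because the center has large degree. We keep Sylvester's rule of maintaining determinant 1, but distribute the new vertices over a tree of bounded degree.

**Lemma 6.** *There are weighted trees $H_0\subset H_1\subset\cdots$, where $H_j$ has vertices $v_0,\dots,v_j$, with the following properties.*

*(i) The vertex $v_0$ has weight 1 and degree at most 8. Every other vertex has weight at least 2 and degree at most 3.*

*(ii) The matrix $M(H_j)$ has an inverse $R^{(j)}$ whose entries are positive integers.*

*(iii) For $j\ge1$, the numbers $X_j=R^{(j)}_{00}$ satisfy*
$$X_{j-1}<X_j\le X_{j-1}(X_{j-1}+1),\qquad\log X_j\ge2^{j-2},\qquad W(H_j)\le2X_j.$$

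**Proof.** Let $H_0$ be one vertex of weight 1, so $X_0=1$. At step $j\ge1$, put
$$u=0\ \text{ if } j\le8,\qquad u=\lfloor j/2\rfloor\ \text{ if } j\ge9.$$
Attach $v_j$ to $v_u$, with weight $a_j=R^{(j-1)}_{uu}+1$. The Schur complement of $M(H_{j-1})$ in $M(H_j)$ is then 1, so
$$R^{(j)}=\begin{bmatrix}R^{(j-1)}&0\\0&0\end{bmatrix}+gg^T,\qquad g=\begin{bmatrix}R^{(j-1)}e_u\\1\end{bmatrix},\tag{6}$$
where $e_u$ is a standard basis vector. This proves (ii), and (i) follows from the construction.

We claim that
$$R^{(j)}_{0x}/X_i\ \le\ R^{(j)}_{ix}\ \le\ R^{(j)}_{0x}\qquad(0\le i,x\le j).\tag{7}$$
The right inequality follows by induction on $j$ from (6), since the induction hypothesis and $g_j=1$ give $g_i\le g_0$. By symmetry, it shows that $X_j$ is the largest entry of $R^{(j)}$.

For the left inequality, fix $i$ and induct on $j\ge i$. At $j=i$ we have $R^{(i)}_{0x}/X_i\le1\le R^{(i)}_{ix}$. At each later step the hypothesis gives $g_0/X_i\le g_i$, so (6) preserves the inequality. This proves (7).

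At step $j$, equations (6) and (7) give
$$X_j=X_{j-1}+g_0^2,\qquad X_{j-1}/X_u\le g_0\le X_{j-1}.$$
This proves the first assertion of (iii). It also gives $X_j+1\le(X_{j-1}+1)^2$, and hence $\log X_j\le2^j$.

We have $X_1=2$ and $X_j\ge X_{j-1}^2$ for $j\le8$. So $\log X_j\ge2^{j-1}$ for $1\le j\le8$. For $j\ge9$,
$$\log X_j\ge2\log X_{j-1}-2\cdot2^{\lfloor j/2\rfloor}.$$
Dividing by $2^j$ and summing gives
$$\frac{\log X_j}{2^j}\ge\frac12-\sum_{i\ge9}2^{1-\lceil i/2\rceil}=\frac14.$$

Finally, $a_j\le g_0+1\le2(X_j-X_{j-1})$. Summing gives $W(H_j)\le2X_j$. ∎

The sequence $X_j$ is very sparse. The next lemma makes the matrix singular and reaches every large order $n$ within a constant, using only 45 further vertices.

**Lemma 7.** *For every sufficiently large $n$ there is a perfect admissible tree $K$ with*
$$|K|\le\log\log n+48,\qquad n-640<|K|+5b(K)\le n.$$

**Proof.** Let $r$ be the largest index with $16X_r\le n$, and put $X=X_r$. Then $X\to\infty$ with $n$. By Lemma 6,
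$$r\le\log\log n+2,\qquad 16X\le n<16X(X+1).\tag{8}$$

Let $t_1,t_2,t_3$ be positive integers, to be chosen later, with
$$t_1+t_2+t_3\le X-3.\tag{9}$$
On $H_r$ take the positive vector $y=R^{(r)}e_0$, so that $y_{v_0}=X$. Add the following vertices, using the last three rows for each $i=1,2,3$.

| New vertex | Attached to | Weight | Entry of $y$ |
|---|---|---|---|
| $h$ | $v_0$ | $X-t_1-t_2-t_3$ | $1$ |
| $c_i$ | $h$ | $0$ | $-t_i$ |
| one leaf | $c_i$ | $t_i+1$ | $-t_i/(t_i+1)$ |
| four leaves | $c_i$ | $4t_i(t_i+1)$ | $-1/(4(t_i+1))$ |

The equation $a_vy_v=\sum_{x\sim v}y_x$ holds on $H_r$, because $M(H_r)R^{(r)}e_0=e_0$ and $y_h=1$. It holds at $h$ and at the new leaves by inspection. At $c_i$ it reads
$$0=1-\frac{t_i}{t_i+1}-\frac1{t_i+1}.$$
So this tree is perfect.

Add a tail of length 8 at $v_0$ and a tail of length 6 at each $c_i$. Call the result $K$. It is perfect by Lemma 5. The vertex $v_0$ now has weight 9 and degree at most 10. Each $c_i$ has weight 6 and degree 7. By (9), $h$ has weight at least 3, and its degree is 4. The remaining vertices are covered by Lemmas 5 and 6(i) or are leaves of positive weight. Hence $K$ is admissible.

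Put $\tau=\sum_i t_i(t_i+1)/2$. Direct counting gives
$$|K|=r+46,\qquad W(K)=W(H_r)+X+77+32\tau.$$
The bound on $|K|$ follows from (8). By (2),
$$|K|+5b(K)=N+160\tau,\qquad N:=5W(H_r)+5X-4r+211.$$
Since $r\le W(H_r)\le2X$, we have $0\le N\le15X+211$.

For large $n$, the integer $z=\lfloor(n-N)/160\rfloor-3$ is nonnegative by (8). By Gauss's theorem, every nonnegative integer is a sum of three numbers $t(t+1)/2$ with $t\ge0$. Represent $z$ in this way, and replace any $t=0$ by $t=1$. This gives positive $t_1,t_2,t_3$ with $z\le\tau\le z+3$. Therefore
$$n-640<N+160\tau\le n.$$

It remains to check (9). We have $80\sum_it_i^2\le160\tau\le n<16X(X+1)$. So, for large $X$,
$$(t_1+t_2+t_3)^2\le\tfrac35X(X+1)\le(X-3)^2.\qquad∎$$

### 3.2 The Order of the Maximum

**Theorem 1.** *Let $f(n)$ be the maximum number of MPCVSs of an unweighted tree on $n$ vertices. There are constants $C_1,C_2>0$ such that, for all $n\ge2$,*
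$$C_1\frac{4^{n/5}}{(\log n)^{2/5}}\le f(n)\le C_2\frac{4^{n/5}}{(\log n)^{2/5}}.$$

**Proof.** Since $f(n)\ge1$, it suffices to consider large $n$.

*Lower bound.* Apply Proposition 2 to the tree $K$ of Lemma 7. This gives
$$f(n)\ge w^{5b(K)}\ge w^{n-640-|K|}\ge w^{n-688}(\log n)^{-2/5}.$$

*Upper bound.* By Lemmas 3 and 4,
$$m(T)\le n^2(6/5)^n+n^2+Z,\tag{10}$$
where $Z$ counts the 1-circuits containing a large core. The first two terms are negligible because $6/5<w$.

Suppose there are $q\ge1$ large cores, with $s$ vertices in total, and the largest has $\sigma$ vertices. Then $s\ge\sigma+2(q-1)$. There are at most $2^q$ families $\mathcal K$. By (1) and Lemma 4,
$$Z\le2^qw^{n-s-(q-1)}\le2^qw^{n-\sigma-3(q-1)}=2w^n\,(2^\sigma)^{-2/5}\,2^{-(q-1)/5}.\tag{11}$$
Let $C$ be the constant of Proposition 3.

Case 1: $q\ge n^{1/4}$. The last factor in (11) is $O((\log n)^{-2/5})$.

Case 2: $2^{C2^\sigma}\ge n^{1/4}$. Then $2^\sigma\ge(\log n)/(4C)$, and (11) again gives the required bound.

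Case 3: neither inequality holds. By Proposition 3, at most $q\,2^{C2^\sigma}<\sqrt n$ links are adjacent to large cores. Lemma 4 gives $Z\le2^qn^{\sqrt n}=2^{o(n)}$. ∎

**Remark 2.** The logarithmic factor depends on the edges having unit weight. Join one central vertex to $b$ vertices by edges of weight $1/b$, and attach four leaves to each of those vertices by edges of weight 1. The argument of Proposition 2 gives $4^b=4^{(n-1)/5}$ minimal supports for this weighted Laplacian.

**Remark 3.** For general graphs, classical facts give growth rate 2. Sperner's theorem gives $m(G)\le\binom n{\lfloor n/2\rfloor}$. In the Paley graph of prime order $p\equiv1\pmod4$, each nonconstant eigenspace is spanned by $(p-1)/2$ characters. By Chebotarev's theorem, every square submatrix of the Fourier matrix of prime order is nonsingular (see [15]). So the MPCVSs of this graph are exactly the sets of size $(p+3)/2$.

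## 4 Minimal Perfect Critical Vertex Sets of Trees Based on a Path

A tree is *$k$-distant* if all its vertices lie within distance $k$ of some path. The cases $k=0,1,2$ are paths, caterpillars and lobsters. Let $f_k(n)$ be the maximum of $m(T)$ over $k$-distant trees on $n$ vertices. By [1], $f_0(n)\le\log n$ for $n\ge2$.

When a core is a path, the bound in Proposition 3 becomes linear. The proof uses a signed form of the familiar smoothing operation for arithmetical structures on paths [16].

**Lemma 8.** *A perfect path $K$ with $s$ vertices and arbitrary integer weights satisfies $W(K)\le3s-3$. In particular, $b(K)<2s$.*

**Proof.** We induct on $s$. If $s=1$, the weight is 0.

Let $s\ge2$, let $y_1,\dots,y_s$ be the null vector, and put $y_0=y_{s+1}=0$. Take the first index $i$ at which $|y_i|$ is largest. Since $a_iy_i=y_{i-1}+y_{i+1}$, we have $|a_i|\le1$.

Suppose $a_i=\varepsilon=\pm1$. Delete vertex $i$, join its neighbors if there are two, and subtract $\varepsilon$ from the weight of each neighbor. Multiplying $y_{i+1},\dots,y_s$ by $\varepsilon$ gives a null vector of the new path. This path is perfect, has $s-1$ vertices, and has total weight at least $W(K)-3$.

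Suppose $a_i=0$. Then $y_{i+1}=-y_{i-1}$, so $1<i<s$. Replace the vertices $i-1,i,i+1$ by one vertex with weight $a_{i-1}+a_{i+1}$ and entry $y_{i-1}$, and change the signs of $y_{i+2},\dots,y_s$. The new path is perfect, has $s-2$ vertices, and has the same total weight.

In both cases the induction hypothesis gives $W(K)\le3s-3$. The bound on $b(K)$ follows from (2). ∎

**Theorem 2.** *For unweighted $k$-distant trees,*

*(i) $f_1(n)=\Theta(n^2)$;*

*(ii) $f_2(n)=\Theta(4^{2n/11})$;*

*(iii) $4^{n/5-O(\sqrt n)}\le f_k(n)\le f(n)$ for every $k\ge3$.*

**Proof.** (i) Any two leaves of a star form an MPCVS [1, Theorem 1], so $f_1(n)\ge\binom{n-1}2$.

In a caterpillar, the vertices that are not leaves form a path $Q$. A link is adjacent to at least two cores, so it lies on $Q$. A core either is a single leaf or meets $Q$ in a subpath. Thus every core has at most two links. By Lemma 2, a circuit corresponds to a path in $\Phi_\lambda$ and is determined by its end cores. This gives at most $n^2$ circuits for $\lambda=1$.

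For $\lambda\ne1$, no core is a single leaf, so every link is adjacent to exactly two cores. A circuit then contains all the cores of a component of $\Phi_\lambda$. There are at most $n$ circuits for each such $\lambda$. Hence $m(T)\le2n^2$.

(ii) Add a tail of length $d=\lfloor(n-1)/11\rfloor$ to a single vertex of weight 0. For $n\ge12$ this gives a perfect admissible path with $d+1$ vertices and $b=2d$. Proposition 2 gives a lobster on $n$ vertices with at least $4^{2d}=\Omega(4^{2n/11})$ MPCVSs.

Conversely, let $T$ lie within distance two of a path $Q$. Every vertex outside $Q$ is a leaf or a neighbor of a leaf. So the $q$ large cores are disjoint subpaths of $Q$. By connectedness in Lemma 2, the large cores of a circuit are consecutive along $Q$. At most $q^2$ families $\mathcal K$ can therefore occur.

Let $s$ be the total number of vertices in large cores. Lemma 8 gives $|\partial\mathcal K|\le2s$. By (1) and (3),
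$$\prod_{p\in\partial\mathcal K}\ell_p\le\gamma^{\,n-s-(q-1)+|\partial\mathcal K|/2}\le\gamma^{\,n-q+1}.$$
So the quantity $Z$ in (10) is at most $q^2\gamma^{n-q+1}=O(\gamma^n)$. Since $6/5<\gamma$, the upper bound follows.

(iii) Take a star with center of weight 1 and $d$ leaves of weight $d$. It has a null vector with entry $d$ at the center and entry 1 at the leaves. Add a tail of length $d$ at the center. The result $K$ is perfect and admissible, with
$$|K|=2d+1,\qquad b(K)=d^2+d+1.$$
Choose the largest $d$ with $|K|+5b(K)\le n$. Then $b(K)=n/5-O(\sqrt n)$. Since $K$ is a caterpillar, the tree in Proposition 2 is 3-distant. This proves the lower bound, and the upper bound holds by definition. ∎

## 5 Conclusion

Theorem 1 determines, up to a constant factor, the largest number of MPCVSs of an unweighted tree. Equivalently, it determines the largest number of maximal leader sets that fail to control it. Theorem 2 shows that the list proposed in [1] has polynomial length on caterpillars and can have exponential length already on lobsters. These bounds apply to methods that list every MPCVS. They do not bound the running time of methods that locate leaders without forming the list.

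We have not optimized the constants in Theorem 1. For fixed $k\ge3$, Theorem 2 gives the exponential growth rate of $f_k(n)$, and its precise subexponential factor remains open.

## References

[1] L. Dai, D. Yu, Z. Xie, On the leaders' graphical characterization for controllability of path related graphs, arXiv:1906.03384.

[2] H. G. Tanner, On the controllability of nearest neighbor interconnections, *Proc. 43rd IEEE Conference on Decision and Control* (2004), 2467–2472.

[3] G. Parlangeli, G. Notarstefano, On the reachability and observability of path and cycle graphs, *IEEE Trans. Automat. Control* 57 (2012), 743–748.

[4] Z. Ji, H. Lin, H. Yu, Leaders in multi-agent controllability under consensus algorithm and tree topology, *Systems Control Lett.* 61 (2012), 918–925.

[5] L. Dai, Minimal leader set for controllability of $k$-distant trees, arXiv:2202.02741.

[6] P. Becker, T. R. Cameron, D. Hanely, B. Ong, J. P. Previte, On the number of minimal forts of a graph, arXiv:2404.05963.

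[7] T. R. Cameron, K. Li, On the minimal forts of trees, arXiv:2512.12874.

[8] T. R. Cameron, J. Pulaj, IP models for minimum zero forcing sets, forts, and related graph parameters, arXiv:2508.07293.

[9] D. J. Lorenzini, Arithmetical graphs, *Math. Ann.* 285 (1989), 481–501.

[10] D. R. Curtiss, On Kellogg's Diophantine problem, *Amer. Math. Monthly* 29 (1922), 380–387.

[11] C. Keyes, T. Reiter, Bounding the number of arithmetical structures on graphs, arXiv:2007.15100.

[12] M. Fiedler, Eigenvectors of acyclic matrices, *Czechoslovak Math. J.* 25 (1975), 607–618.

[13] P. Nylen, Null space structure of tree-patterned matrices, *Linear Algebra Appl.* 279 (1998), 153–161.

[14] R. Grone, R. Merris, V. S. Sunder, The Laplacian spectrum of a graph, *SIAM J. Matrix Anal. Appl.* 11 (1990), 218–238.

[15] T. Tao, An uncertainty principle for cyclic groups of prime order, *Math. Res. Lett.* 12 (2005), 121–127.

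[16] B. Braun, H. Corrales, S. Corry, L. D. García Puente, D. Glass, N. Kaplan, J. L. Martin, G. Musiker, C. E. Valencia, Counting arithmetical structures on paths and cycles, *Discrete Math.* 341 (2018), 2949–2963.
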